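\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Id}{Id}

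\title{Horizon-uniform error estimates for a fictitious-play\\
finite-difference method for linearly solvable mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mass-conserving variant of the fictitious-play finite difference scheme of Inoue, Ito, Kashiwabara, Saito and Yoshida is analyzed.
The games are linearly solvable mean field games on the $n$-dimensional torus, with nondegenerate noise and a bounded, Lipschitz continuous, monotone coupling, which may be local and need not have a potential.
Under a CFL condition and regularity assumptions of order $\eta<2$ on the data, the maximum-norm error of the density after $k$ iterations on a mesh of size $h$ is at most $C(h^\eta+k^{-1}(\ln k)^{3+n/4})$.
The constant is independent of the mesh, of $k$, and of the time horizon.
For smooth couplings, the worst-case iteration error over all horizons is determined in the norm of $L^\infty_tL^2_x$: it is $O(\sqrt{\ln k}/k)$, and an example attains this order.
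If the derivative of the coupling is symmetric, as in potential games, the bound improves to $O(1/k)$.
\end{abstract}

\section{Introduction}

\emph{Mean field games (MFGs)} describe Nash equilibria in a continuum of identical controlled agents~\cite{LL}.
On a time interval $[0,T]$, the value function $v$ solves a backward Hamilton--Jacobi--Bellman equation and the density $m$ of the agents solves a forward Fokker--Planck equation.
If the control cost is quadratic and matched to the noise, the \emph{Cole--Hopf transformation} makes both equations linear once the coupling term is frozen~\cite{Gueant}.
Inoue, Ito, Kashiwabara, Saito and Yoshida~\cite{IIKSY} call such games \emph{linearly solvable (LS-MFGs)}.
They solve them by alternating two explicit finite difference sweeps and averaging the densities by \emph{fictitious play}~\cite{CH}.
Their main theorem concerns one space dimension and a smoothing, monotone coupling with a potential.
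It states that the $k$th computed density $M^{(k)}$ satisfies
\begin{equation}\label{eq:old}
 \lim_{k\to\infty}\ \lim_{h,\tau\to0}\ \max_{x,j}|m(x,t_j)-M^{(k)}_j(x)|=0,
\end{equation}
where $h$ and $\tau$ are the space and time steps, and likewise for $v$.
The constant in the underlying error bound may grow exponentially with $k$.
Convergence on a fixed mesh, higher dimensions, local couplings and nonuniform averaging are left open there.

Several parts of this picture have since become quantitative.
At the level of the differential equations, rates for fictitious play with general weights are proved for convex potential games in Ref.~\cite{LP}, for local potential couplings in Ref.~\cite{NS1}, and without a potential in Ref.~\cite{YCLZ}.
Liu and Pfeiffer~\cite{LiuP} obtain mesh-independent rates for convex potential games discretized by the theta-scheme of Ref.~\cite{BLP}.
The closest work is that of Nakamura and Saito~\cite{NS2}.
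For the Cole--Hopf scheme in any dimension, with a potential coupling that may be local, they bound the total error by $C(k)(h^\eta+\tau^{\eta/2})$ plus a negative power of $k$, with higher orders for smoother solutions.
Their factor $C(k)$ is not uniform in $k$.
All these results are formulated for a fixed horizon.
Estimates independent of $T$ are known for the monotone MFG system itself~\cite{CP}, and for the fixed-point iteration in regularized finite-state games with a sufficiently large discount rate~\cite{YAB}.

In this paper we bound the total error at every grid point, uniformly in the mesh, the iteration number and the horizon.
No discount, smallness condition or strong monotonicity is used.
The noise is nondegenerate, the coupling is bounded, Lipschitz continuous and monotone, and the data have regularity of order $\eta<2$ (Assumption~\ref{as:data}).
The contributions are the following.
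\begin{enumerate}
\item
For a variant of the scheme of Ref.~\cite{IIKSY}, under a CFL condition, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
 \max_{x,j}|m(x,t_j)-M^{(k)}_j(x)|\le C\Big(h^\eta+\frac{(\ln k)^{3+n/4}}{k}\Big),\qquad k\ge2,
\end{equation}
with $C$ independent of $h$, $\tau$, $k$ and $T\ge1$ (Theorem~\ref{thm:total}).
The dimension $n$ is arbitrary, and the coupling may be local and need not have a potential.
The iteration converges on every admissible mesh, and nonuniform weights are covered (Theorem~\ref{thm:iter}).
Some change of the scheme is necessary, because the original one can lose all its mass as $T\to\infty$ (Example~\ref{ex:mass}).

\item
For smooth couplings (Assumption~\ref{as:smooth}) we find the exact effect of a long horizon on fictitious play.
In the norm of $L^\infty_tL^2_x$, the iteration error is at most $C\sqrt{\min\{T,\ln k\}}/k$ (Theorem~\ref{thm:sharp}).
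In an explicit game, the worst initial guess attains this order as soon as $T\ge C\ln k$ (Theorem~\ref{thm:lower}).
Hence \eqref{eq:new} is false without a logarithmic factor.

\item
If, in addition, the derivative of the coupling is symmetric, the error in the same norm is at most $C/k$ for all $T\geq 1$ (Theorem~\ref{thm:sharp}).
So a potential is not needed for the rate $1/k$ on a fixed horizon, but it removes the logarithmic loss on long ones.
\end{enumerate}

Monotonicity controls only integrals over $[0,T]$, and these are initially of size $T$.
The main step of the proof shows that the $k$th iterate at a given time is determined, up to a small error, by a time window of length $O(\ln k)$, so that monotonicity can be used on this window alone.
The step is modeled on the propagation bounds of Lieb and Robinson~\cite{LR}.
We also use exponential weights in the manner of Combes and Thomas~\cite{CT}, and a version of the exploitability as a Lyapunov function, as in Refs.~\cite{Perrin,YCLZ}.

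Section~\ref{sec:review} fixes the setting.
Section~\ref{sec:main} states the scheme and the theorems, and Section~\ref{sec:proof} proves the upper bounds.
Section~\ref{sec:ex} contains the two examples, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation }
We write $\Omega=\R^n/\Z^n$ and take $T\ge1$; other periods and shorter horizons reduce to this case by scaling.
The set of bounded probability densities on $\Omega$ is $\cP$, the $L^p(\Omega)$ norm is $\|\cdot\|_p$, and the $L^2(\Omega)$ product is $\langle\cdot,\cdot\rangle$.
The H\"older spaces are $C^a$ in space and $C^{a,a/2}$ in space and time.
For an integer $1/h$ let $\Omega_h=h\Z^n/\Z^n$.
A function on $\Omega_h$ is identified with the function that is constant on each cell $x+[-h/2,h/2)^n$, and $P_h$ denotes averaging over these cells.
We put $\osc u=\max u-\min u$, and $a\asymp b$ means $cb\le a\le Cb$.
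Positive constants $c,C$ may change from line to line.
They may depend on the data, and on the stencil, the weights $(\delta_k)$ and the bound $K_0$ introduced below.
\emph{They never depend on $T$, $h$, $\tau$, $k$, or otherwise on the initial guess.}

\section{Review of mean field games and fictitious play}\label{sec:review}

An agent follows $dX=(f(X)+Ba)\,dt+\sigma\,dw$ and pays the running cost $\frac12a^\top Ra+g(X,m(\cdot,t))$ and the terminal cost $v_T(X)$.
Here $R$ is symmetric positive definite.
With $\nu=\frac12\sigma\sigma^\top$, the equilibrium equations on $\Omega\times[0,T]$ are
\begin{equation}\label{eq:mfg}
\begin{aligned}
 -\partial_tv&=f^\top\partial_xv-\tfrac12\partial_xv^\top BR^{-1}B^\top\partial_xv+\Tr\{\nu\partial_{xx}v\}+g(x,m(\cdot,t)),& v(\cdot,T)&=v_T,\\
 \partial_tm&=-\partial_x\cdot[(f-BR^{-1}B^\top\partial_xv)m]+\Tr\{\nu\partial_{xx}m\},& m(\cdot,0)&=m_0.
\end{aligned}
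\end{equation}
All data, including $v_T$, stay fixed when $T$ varies.
We abbreviate $g(\cdot,m)$ to $g(m)$.

In fictitious play, one solves \eqref{eq:mfg} with a guess $\bar m^{(k)}$ inserted in $g$, calls the resulting density $m^{(k+1)}$, and sets $\bar m^{(k+1)}=(1-\delta_k)\bar m^{(k)}+\delta_km^{(k+1)}$.
The \emph{standard weights} $\delta_k=1/(k+2)$ give the arithmetic mean used in Ref.~\cite{IIKSY}.

\begin{assumption}\label{as:data}
For some $\eta\in(0,1)\cup(1,2)$ and some constants $L_K$ ($K>0$), the following hold.
\begin{enumerate}
\item The matrix $\nu$ is positive definite, $f\in C^{1+\eta}$, $v_T\in C^{2+\eta}$, and $m_0\in C^{2+\eta}\cap\cP$.
\item The map $g:\cP\to L^\infty(\Omega)$ is bounded, and $\langle g(m)-g(m'),m-m'\rangle\ge0$ for $m,m'\in\cP$.
\item If $\|m\|_\infty,\|m'\|_\infty\le K$, then $\|g(m)-g(m')\|_p\le L_K\|m-m'\|_p$ for $p=2$ and $p=\infty$.
\item If $\|m\|_{C^{\max\{1,\eta\}}}\le K$, then $\|g(m)\|_{C^\eta}\le L_K$ and $\|P_h[g(P_hm)-g(m)]\|_\infty\le L_Kh^\eta$ for all $h$.
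\end{enumerate}
\end{assumption}

\begin{remark}
The couplings of Ref.~\cite{IIKSY} are bounded, monotone, and Lipschitz continuous from the Wasserstein distance $\mathbf d_1$ into $C^2$.
They satisfy items 2--4 for every $\eta$.
Indeed, $\mathbf d_1(m,m')\le C\|m-m'\|_1$, and the identity $\langle\varphi,m-P_hm\rangle=\langle\varphi-P_h\varphi,m-P_hm\rangle$ gives $\mathbf d_1(m,P_hm)\le Ch^2\|m\|_{C^1}$.
A local coupling $g_0(x,m(x))$, with $g_0$ bounded and nondecreasing in its second variable, satisfies items 2--4 for $\eta<1$ if $g_0$ is locally Lipschitz continuous, and for every $\eta$ if $g_0\in C^2$ (expand $g_0$ on each cell).
This includes the term $L_1\min\{m(x),L_2\}$ in the experiments of Ref.~\cite{IIKSY}.
Item 1 asks more of the data than that paper does, but we assume no regularity of the solutions.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{LS-MFGs on long horizons}

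\begin{assumption}\label{as:ls}
There is $\lambda>0$ such that $\lambda BR^{-1}B^\top=2\nu$.
\end{assumption}

This relation appears in Ref.~\cite{IIKSY} without the factor $2$.
The factor changes only the value of $\lambda$, and with it the quadratic terms cancel in the following transformation.
Put $\psi=e^{-v/\lambda}$, $\tilde\psi=m/\psi$ and $\cL=f^\top\partial_x+\Tr\{\nu\partial_{xx}\}$.
For classical solutions, \eqref{eq:mfg} is equivalent to
\begin{equation}\label{eq:ls}
 -\partial_t\psi=\cL\psi-V\psi,\quad \psi(\cdot,T)=e^{-v_T/\lambda},\qquad
 \partial_t\tilde\psi=\cL^*\tilde\psi-V\tilde\psi,\quad \tilde\psi(\cdot,0)=\frac{m_0}{\psi(\cdot,0)},
\end{equation}
together with $V(\cdot,t)=g(m(\cdot,t))/\lambda$ and $m=\psi\tilde\psi$.
The functions $\psi$ and $\tilde\psi$ may be exponentially large or small in $T$, but their regularity is uniform after normalization.

\begin{proposition}\label{prop:reg}
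Under Assumptions~\ref{as:data} and \ref{as:ls}, the system \eqref{eq:mfg} has a classical solution.
For every classical solution and every interval $\mathcal I\subset[0,T]$ of length one, there is a number $\bar\psi>0$ such that, on $\Omega\times\mathcal I$,
\[
 \psi/\bar\psi\ge c,\qquad
 \|\psi/\bar\psi\|_{C^{2+\eta,1+\eta/2}}+\|\bar\psi\tilde\psi\|_{C^{2+\eta,1+\eta/2}}+\|V\|_{C^{\eta,\eta/2}}\le C.
\]
\end{proposition}

The proof is in the Appendix.

\subsection{Numerical scheme}

Let $\tau=T/N$ and $t_j=j\tau$.
Fix a decomposition $\nu=\sum_{e\in\cS}\nu_eee^\top$ with $\nu_e>0$, where $\cS\subset\Z^n$ is a finite set of pairwise nonparallel vectors containing the unit vectors $e_1,\dots,e_n$ (cf.~Ref.~\cite{MW}).
Such a decomposition exists.
The convex cone generated by the matrices $ee^\top$, $e\in\Z^n$, is dense in the positive semidefinite cone, so it contains the interior of that cone, and in particular $\nu-\epsilon\Id$ for small $\epsilon>0$.
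For diagonal $\nu$ the unit vectors suffice.
Define the matrix $A=A_0+\tau F$ on $\Omega_h$ by
\begin{align*}
 A_0u(x)&=u(x)+\tau\sum_{e\in\cS}\nu_e\frac{u(x+he)-2u(x)+u(x-he)}{h^2},\\
 Fu(x)&=\sum_{i=1}^nf_i(x)\frac{u(x+he_i)-u(x-he_i)}{2h}.
\end{align*}

A \emph{flow} is a sequence $U=(U_0,\dots,U_N)$ of functions on $\Omega_h$.
It is a \emph{density flow} if every $U_j$ lies in $\cP$.
For flows we use
\[
 (U,U')=\tau\sum_{j=0}^N\langle U_j,U'_j\rangle,\quad \|U\|=(U,U)^{1/2},\quad
 \|U\|_{\infty,2}=\max_j\|U_j\|_2,\quad \|U\|_\infty=\max_j\|U_j\|_\infty.
\]
Given a flow $V$, the two sweeps approximating \eqref{eq:ls} are
\begin{equation}\label{eq:sweeps}
\begin{aligned}
 \Psi_N&=e^{-\tau V_N-v_T/\lambda},&\qquad \Psi_j&=e^{-\tau V_j}A\Psi_{j+1},\\
 \tilde\Psi_0&=P_hm_0/\Psi_0,& \tilde\Psi_{j+1}&=A^\top(e^{-\tau V_j}\tilde\Psi_j),
\end{aligned}
\qquad 0\le j<N.
\end{equation}
We write $\Psi^V=\Psi$ and $M^V=\Psi\tilde\Psi$.
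For a density flow $\mu$ set
\[
 G(\mu)_j=\lambda^{-1}P_hg(\mu_j),\qquad \cB(\mu)=M^{G(\mu)}.
\]
Starting from a density flow $\bar M^{(0)}$, the iteration is
\begin{equation}\label{eq:fp}
 \Psi^{(k+1)}=\Psi^{G(\bar M^{(k)})},\qquad M^{(k+1)}=\cB(\bar M^{(k)}),\qquad
 \bar M^{(k+1)}=(1-\delta_k)\bar M^{(k)}+\delta_kM^{(k+1)}.
\end{equation}

\begin{assumption}\label{as:mesh}
The mesh satisfies $h\le h_0$ and the CFL condition $4\tau\sum_e\nu_e\le h^2$.
The weights satisfy $0<\delta_k\le1/2$, and $\|\bar M^{(0)}\|_\infty\le K_0$.
\end{assumption}

Here $K_0$ is arbitrary, and $h_0>0$ is a small constant depending only on the data and the stencil.
We take it so small that the stencil points are distinct, $\tau\le1$, and $h\|f_i\|_\infty\le\nu_{e_i}$; one more restriction is made in Proposition~\ref{prop:cons}.
Then $A$ and $A_0$ are stochastic matrices, $A_0(x,x)\ge\frac12$, and $\frac12A_0\le A\le\frac32A_0$ entrywise.

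\begin{remark}
Like the scheme of Ref.~\cite{IIKSY}, one iteration consists of two explicit sweeps.
There are three differences, apart from the treatment of mixed derivatives.
First, the forward sweep is the exact adjoint of the backward one, a principle used in Ref.~\cite{ACD}.
Hence $\langle\Psi_j,\tilde\Psi_j\rangle$ does not depend on $j$, and $M^V$ is a density flow.
Second, the reaction term enters through $e^{-\tau V_j}$ and $g$ is averaged over cells, which preserves monotonicity exactly.
Third, the drift is centrally differenced, so that $A^\top$ is pointwise consistent also where $f$ changes sign.
\end{remark}

\subsection{Convergence properties}

Put
\[
 s_k=\sum_{l<k}\delta_l,\qquad \rho_k=\prod_{l<k}(1-\delta_l)\le e^{-s_k},\qquad q=3+\frac n4 .
\]
For the standard weights, $\rho_k=1/(k+1)$ and $s_k\le\ln(k+1)$.

\begin{theorem}\label{thm:iter}
Let Assumptions~\ref{as:data}, \ref{as:ls} and \ref{as:mesh} hold.
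Then exactly one density flow $M^*$ satisfies $M^*=\cB(M^*)$.
There is $\delta_*>0$, depending only on the data, the stencil and $K_0$, such that
\[
 \|\bar M^{(k)}-M^*\|_\infty+\|M^{(k+1)}-M^*\|_\infty\le C\varepsilon_k\qquad(k\ge0)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\delta_k\le\delta_*$ for all large $k$, and $\varepsilon_k=e^{-s_k/(n+5)}$;
\item[(b)] $\sum_k\delta_k^2<\infty$, and $\varepsilon_k=(1+s_k)^q\rho_k$.
\end{itemize}
The constant $C$ is independent of $T$, $h$, $\tau$ and $k$.
\end{theorem}

\begin{theorem}\label{thm:total}
Under the assumptions of Theorem~\ref{thm:iter}, in case (a) or (b), the classical solution $(v,m)$ of \eqref{eq:mfg} is unique.
Its grid values $m_j=m(\cdot,t_j)|_{\Omega_h}$ and $v_j=v(\cdot,t_j)|_{\Omega_h}$ satisfy $\|m_j-M^*_j\|_\infty\le Ch^\eta$ and
\begin{equation}\label{eq:total}
 \|m_j-M^{(k+1)}_j\|_\infty+\osc\big(v_j+\lambda\ln\Psi^{(k+1)}_j\big)
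 +\frac{\|v_j+\lambda\ln\Psi^{(k+1)}_j\|_\infty}{1+T-t_j}\le C(h^\eta+\varepsilon_k)
\end{equation}
for all $0\le j\le N$ and $k\ge0$, with $C$ independent of $T$, $h$, $\tau$ and $k$.
\end{theorem}

\begin{remark}
The standard weights give \eqref{eq:new}, so the limits in \eqref{eq:old} may be taken in any manner, uniformly in $T$.
The weights $a/(k+2a)$, $a>0$, give $\varepsilon_k=O(k^{-a}(\ln k)^q)$, and a small constant weight gives geometric decay.
In each case the mesh size and the number of iterations needed for a given accuracy of the density do not depend on $T$.
The last term of \eqref{eq:total} is normalized by $1+T-t_j$ because $v$ itself is in general of that size.
\end{remark}

The exact logarithmic factor can be found when $g$ has a first-order expansion.

\begin{assumption}\label{as:smooth}
For each $m\in\cP$ there is a linear operator $g'(m)$ on $L^2(\Omega)$ with $\langle g'(m)u,u\rangle\ge0$ for all $u$ of mean zero.
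If $m,m'\in\cP$ are bounded by $K$, then $g'(m)$ has norm at most $L_K$ and
\[
 \|g(m')-g(m)-g'(m)(m'-m)\|_2\le L_K\|m'-m\|_\infty^2 .
\]
\end{assumption}

We call $g'$ \emph{symmetric} if $\langle g'(m)u,u'\rangle=\langle u,g'(m)u'\rangle$ for all $m$ and all $u,u'$ of mean zero.
This is the case when $g'$ is the Hessian of a potential, for example for local couplings with $g_0\in C^2$.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:data} and \ref{as:ls}--\ref{as:smooth} hold, and let $\sum_k\delta_k^2<\infty$.
Then
\[
 \|M^{(k+1)}-M^*\|_{\infty,2}\le C\Lambda_k\rho_k,\qquad
 \Lambda_k=\begin{cases}1&\text{if $g'$ is symmetric},\\ \min\{T,1+s_k\}^{1/2}&\text{otherwise}.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are one-dimensional data satisfying Assumptions~\ref{as:data}, \ref{as:ls} and \ref{as:smooth}, with $m\equiv M^*\equiv1$, and constants $c,C,h_1>0$ with the following property.
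For every $k\ge2$, every $T\ge C\ln k$, and every mesh with $h\le h_1$ satisfying the CFL condition, there is an initial density flow with values in $[\frac12,\frac32]$ for which the standard weights give
\[
 \|M^{(k+1)}-1\|_{\infty,2}\ge c\,\frac{\sqrt{\ln k}}{k}.
\]
\end{theorem}

\section{Proof of theorems}\label{sec:proof}

Assumptions~\ref{as:data}, \ref{as:ls} and \ref{as:mesh} are in force throughout.
Set
\[
 \Gamma=\lambda^{-1}\sup_{m\in\cP}\|g(m)\|_\infty,\qquad \cV=\{V:\|V\|_\infty\le\Gamma+1\},\qquad
 \kappa(t)=1+(t+\tau)^{-n/4},
\]
and let $\iota_y=h^{-n}\one_{\{y\}}$ be the unit mass at $y\in\Omega_h$.
We need mesh-uniform bounds for the discrete heat kernel, which are proved in the Appendix.

\begin{proposition}\label{prop:kernel}
There is an integer $J$ with $1\le t_J\le C$ such that, for $0\le j\le J$ and $x,y\in\Omega_h$,
\[
 A^j(x,y)\le Ch^n\kappa(t_j)^2,\qquad \sum_{x'}A^j(x',y)\le C,\qquad A^J(x,y)\ge ch^n .
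\]
\end{proposition}

\subsection{Estimates for the backward and forward equations}

As for linearly solvable Markov decision problems~\cite{Todorov} and Feynman--Kac models~\cite{DelMoral}, the sweeps define a Markov chain.
For $V\in\cV$ and $\Psi=\Psi^V$, consider the stochastic matrices
\[
 Q_j(x,y)=e^{-\tau V_j(x)}A(x,y)\frac{\Psi_{j+1}(y)}{\Psi_j(x)},\qquad Q_{j,l}=Q_j\cdots Q_{l-1},\qquad Q_{j,j}=\Id .
\]
By \eqref{eq:sweeps}, $M^V_{j+1}=Q_j^\top M^V_j$.
Thus $M^V_j$ is the density of $X_j$, where $X_0,\dots,X_N$ is the chain with these transitions and initial density $P_hm_0$.
We write $\E$ for expectation, and $\E_0$, $\Cov_0$ for expectation and covariance conditional on $X_0$.

\begin{proposition}\label{prop:mix}
There is a constant $\gamma\in(0,1]$ such that, for $V\in\cV$ and $0\le j\le l\le N$,
\begin{gather}
 Q_{j,l}(x,y)\le Ch^n\kappa(t_l-t_j)^2,\qquad \sum_xQ_{j,l}(x,y)\le C,\qquad
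 Q_{j,l}(x,y)\asymp h^n\ \text{ if }l-j\ge J,\label{eq:Q}\\
 \sum_y|Q_{j,l}(x,y)-Q_{j,l}(x',y)|\le Ce^{-\gamma(t_l-t_j)}.\label{eq:doeblin}
\end{gather}
In particular $\|M^V\|_\infty\le C$.
If $l-j\ge J$, $Y$ is a function of $X_0,\dots,X_j$, and $Z$ is a function of $X_l,\dots,X_N$, then
\begin{equation}\label{eq:mix}
 |\Cov_0(Y,Z)|\le Ce^{-\gamma(t_l-t_j)}\,\E_0|Y|\;\E_0|Z|.
\end{equation}
\end{proposition}

\begin{proof}
Let $A_{j,l}=(e^{-\tau V_j}A)\cdots(e^{-\tau V_{l-1}}A)$, so that $\Psi_j=A_{j,l}\Psi_l$.
For $l-j\le J$ we have $A_{j,l}\asymp A^{l-j}$ entrywise.
It follows that $\max\Psi_j\le C\min\Psi_j$: use $A^J\asymp h^n$ if $j\le N-J$, and $\Psi_N\asymp1$ otherwise.
Hence, for $l-j\le J$, we have $\Psi_j(x)\asymp\Psi_l(y)$ and
\[
 Q_{j,l}(x,y)=A_{j,l}(x,y)\Psi_l(y)/\Psi_j(x)\asymp A^{l-j}(x,y).
\]
This gives \eqref{eq:Q} for $l-j\le J$.
For $l-j>J$, each row of $Q_{j,l}$ is an average of rows of $Q_{l-J,l}$, and \eqref{eq:Q} follows again.
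By the lower bound in \eqref{eq:Q}, each block of $J$ steps contracts the total variation distance by a factor $1-c$.
This proves \eqref{eq:doeblin}.

Let $l-j\ge J$.
Applying \eqref{eq:doeblin} to $Q_{j,l-J}$ and multiplying by $Q_{l-J,l}\le Ch^n$, we find
$|Q_{j,l}(x,y)-Q_{j,l}(x',y)|\le Ch^ne^{-\gamma(t_l-t_j)}$.
The number $Q_{0,l}(X_0,y)$ is an average of the $Q_{j,l}(x',y)$ and is at least $ch^n$, so
\[
 |Q_{j,l}(x,y)-Q_{0,l}(X_0,y)|\le Ce^{-\gamma(t_l-t_j)}Q_{0,l}(X_0,y).
\]
By the Markov property, $|\E[Z\mid X_0,\dots,X_j]-\E_0Z|\le Ce^{-\gamma(t_l-t_j)}\E_0|Z|$, which implies \eqref{eq:mix}.
\end{proof}

Define $W(V)=-\langle P_hm_0,\ln\Psi^V_0\rangle$, and for a flow $U$ put $S_U=\tau\sum_{j=0}^NU_j(X_j)$.
Expanding the backward sweep as a sum over paths gives $\Psi_0^{V+U}/\Psi_0^V=\E_0e^{-S_U}$.
It also shows that the law of the chain for $V+U$ has density $e^{-S_U}/\E_0e^{-S_U}$ with respect to the law for $V$.
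Differentiation yields
\begin{equation}\label{eq:deriv}
 \nabla W(V)=M^V,\qquad \frac{d}{d\epsilon}M^{V+\epsilon U}\Big|_{\epsilon=0}=-\cH^VU,\qquad
 (\cH^VU,U')=\E\Cov_0(S_U,S_{U'}).
\end{equation}
So $\cH^V$ is symmetric and positive semidefinite, and $W$ is concave.
In block form,
\[
 (\cH^VU)_j=\tau\sum_l\cH_{jl}U_l,\qquad (\cH_{jl}\varphi)(y)=\E\Cov_0(\iota_y(X_j),\varphi(X_l)).
\]

\begin{proposition}\label{prop:resp}
For $V,V'\in\cV$, $\cH=\cH^V$, $0<\theta\le1$ and every flow $U$,
\begin{align}
 \|\cH_{jl}\varphi\|_p&\le Ce^{-\gamma|t_j-t_l|}\|\varphi\|_p\qquad(p=2,\infty),\label{eq:H1}\\
 \|\cH U\|_\infty&\le C\big(\theta\|U\|_\infty+\theta^{-n/4}\|U\|\big),\label{eq:H2}\\
 \|\cH U\|_{\infty,2}&\le C(\cH U,U)^{1/2},\label{eq:H3}\\
 \|M^{V'}-M^V+\cH(V'-V)\|_\infty&\le C\|V'-V\|_\infty^2.\label{eq:H4}
\end{align}
\end{proposition}

\begin{proof}
We use repeatedly that $\E\,\iota_y(X_j)=M^V_j(y)\le C$, and hence $\E\,\varphi(X_j)^2\le C\|\varphi\|_2^2$.
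By \eqref{eq:mix} when $|j-l|\ge J$, and trivially otherwise,
\begin{align*}
 |\Cov_0(\iota_y(X_j),\varphi(X_l))|&\le Ce^{-\gamma|t_j-t_l|}\|\varphi\|_\infty\,\E_0\iota_y(X_j),\\
 |\Cov_0(\varphi'(X_j),\varphi(X_l))|&\le Ce^{-\gamma|t_j-t_l|}\big(\E_0\varphi'(X_j)^2\;\E_0\varphi(X_l)^2\big)^{1/2}.
\end{align*}
Taking expectations gives \eqref{eq:H1} for $p=\infty$ and, by duality, for $p=2$.
The Cauchy--Schwarz inequality applied to $\langle(\cH U)_j,\varphi\rangle=\E\Cov_0(\varphi(X_j),S_U)$ gives \eqref{eq:H3}.

By \eqref{eq:Q} and the Cauchy--Schwarz inequality, both $Q_{j,l}$ and $Q_{j,l}^\top$ map $L^2$ to $L^\infty$ with norm at most $C\kappa(t_l-t_j)$.
Therefore
\[
 \E_0|\varphi(X_l)|\le C\kappa(t_l)\|\varphi\|_2,\qquad
 \E\big[\iota_y(X_j)|\varphi(X_l)|\big]\le C\kappa(|t_j-t_l|)\|\varphi\|_2 ,
\]
since the last expectation equals $M_j^VQ_{j,l}|\varphi|$ at $y$ if $l\ge j$, and $Q_{l,j}^\top(M^V_l|\varphi|)$ at $y$ if $l<j$.
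Using \eqref{eq:mix} for $|j-l|\ge J$, we obtain
\[
 \|\cH_{jl}\varphi\|_\infty\le Ce^{-\gamma|t_j-t_l|}\big(\kappa(t_l)+\kappa(|t_j-t_l|)\big)\|\varphi\|_2 .
\]
At most $3\theta/\tau$ indices $l$ satisfy $t_l+\tau\le\theta$ or $|t_j-t_l|+\tau\le\theta$.
For these we use \eqref{eq:H1} with $p=\infty$.
For the others we use the last bound and $\tau\sum_le^{-\gamma|t_j-t_l|}\|U_l\|_2\le C\|U\|$.
This proves \eqref{eq:H2}.

Finally, write $Y^\circ=Y-\E_0Y$. A second differentiation gives
\[
 \frac{d^2}{d\epsilon^2}M^{V+\epsilon U}_j(y)\Big|_{\epsilon=0}
 =\tau^2\sum_{l,l'}\E\,\E_0\big[\iota_y(X_j)^\circ\,U_l(X_l)^\circ\,U_{l'}(X_{l'})^\circ\big].
\]
Fix $X_0$, order the three times, and split the product at the larger gap.
The length $d$ of this gap is at least $(|t_l-t_j|+|t_{l'}-t_j|)/4$.
One side consists of a single centered factor, so the inner expectation is a covariance.
It is at most $Ce^{-\gamma d}\|U\|_\infty^2\E_0\iota_y(X_j)$ in absolute value, by \eqref{eq:mix} if $d\ge t_J$ and trivially otherwise.
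The second derivative is thus bounded by $C\|U\|_\infty^2$ throughout the convex set $\cV$, and \eqref{eq:H4} follows.
\end{proof}

We record three consequences.
First, for $V,V'\in\cV$,
\begin{equation}\label{eq:mean}
 M^{V'}-M^V=-\bar\cH(V'-V),\qquad \bar\cH=\int_0^1\cH^{V+\epsilon(V'-V)}\,d\epsilon,
\end{equation}
and $\bar\cH$ is symmetric, positive semidefinite, and satisfies \eqref{eq:H1} and \eqref{eq:H2}.
Second, by \eqref{eq:H1} these operators are uniformly bounded in $\|\cdot\|$, in $\|\cdot\|_\infty$, in $\|\cdot\|_{\infty,2}$, and in the weighted norms
\[
 |U|_{j_0,p}=\max_je^{-\gamma|t_j-t_{j_0}|/2}\|U_j\|_p\qquad(p=2,\infty).
\]
Third, if $\beta$ denotes their bound in $\|\cdot\|$, then $\|\cH U\|^2\le\beta(\cH U,U)$ and
\begin{equation}\label{eq:W}
 0\le W(V)+(V'-V,M^V)-W(V')\le\tfrac\beta2\|V'-V\|^2\qquad(V,V'\in\cV).
\end{equation}

\subsection{Stability of the discrete equilibrium}

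Fix a constant $K\ge K_0$ that bounds all $M^V$ with $V\in\cV$ and all densities $m$ in Proposition~\ref{prop:reg}.
Let $\cD$ be the compact convex set of density flows bounded by $K$, and let $L=L_K/\lambda$.
All iterates lie in $\cD$.
Two flows $z,w$ form a \emph{monotone pair} if
\[
 \langle z_j,w_j\rangle\ge0\quad\text{and}\quad\|w_j\|_p\le L\|z_j\|_p\qquad(0\le j\le N,\ p=2,\infty).
\]
Since $P_h$ is an orthogonal projection and a contraction in $L^\infty$, the flows $\mu-\mu'$ and $G(\mu)-G(\mu')$ form a monotone pair for $\mu,\mu'\in\cD$.
The property is preserved when both flows are multiplied by the same function of time.

\begin{proposition}\label{prop:weight}
Let $\cH$ be symmetric and positive semidefinite and satisfy \eqref{eq:H1} and \eqref{eq:H2}.
\begin{itemize}
\item[(i)] If $z,w$ is a monotone pair and $z=a-\cH w$, then $\|z\|_\infty\le C\|a\|_\infty$.
\item[(ii)] Let $z^i,w^i$ ($0\le i\le k$) be monotone pairs with $z^i=a^i-\cH\sum_{l<i}\sigma_lw^l$, where $\sigma_l\ge0$ and $\sum_l\sigma_l^2\le C$.
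Then, with $s=1+\sum_{l<k}\sigma_l$,
\[
 \max_{i\le k}\|z^i\|_\infty\le Cs^q\max_{i\le k}\|a^i\|_\infty .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Fix $j_0$ and $0<\epsilon\le\gamma/2$, and let $\chi_j=e^{-\epsilon|t_j-t_{j_0}|}$.
Since $|\chi_j/\chi_l-1|\le\epsilon|t_j-t_l|e^{\gamma|t_j-t_l|/2}$, the bound \eqref{eq:H1} gives
$\|\chi\cH y-\cH\chi y\|\le C\epsilon\|\chi y\|$, and the same in $\|\cdot\|_\infty$.
Suppose that $z=a-\cH y$, and put $Z=\chi z$, $Y=\chi y$.
Using $\tau\sum_j\chi_j^2\le C/\epsilon$ and \eqref{eq:H2}, we obtain
\begin{gather}
 Z=b-\cH Y\quad\text{with}\quad\|b\|\le C\epsilon^{-1/2}\|a\|_\infty+C\epsilon\|Y\|,\label{eq:w2}\\
 \|Z\|_\infty\le\|a\|_\infty+C(\epsilon+\theta)\|Y\|_\infty+C\theta^{-n/4}\|Y\|.\label{eq:winf}
\end{gather}
As $\chi_{j_0}=1$ and $j_0$ is arbitrary, it suffices to bound $\|Z\|_\infty$.

(i) Take $y=w$.
Then $Z,Y$ is a monotone pair, so $(\cH Y,Y)=(b-Z,Y)\le L\|b\|\|Z\|$.
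Hence $\|Z\|\le\|b\|+(\beta L\|b\|\|Z\|)^{1/2}$, and so $\|Z\|\le C\|b\|$.
For a small constant $\epsilon$, \eqref{eq:w2} gives $\|Z\|\le C\|a\|_\infty$.
For small constants $\epsilon$ and $\theta$, \eqref{eq:winf} then gives $\|Z\|_\infty\le C\|a\|_\infty$.

(ii) Take $y^i=\sum_{l<i}\sigma_lw^l$, with the corresponding $Z^i,Y^i,b^i$.
Let $\bar a$, $\bar b$, $\zeta$, $\zeta_\infty$ be the maxima over $i\le k$ of $\|a^i\|_\infty$, $\|b^i\|$, $\|Z^i\|$, $\|Z^i\|_\infty$.
Then $\|Y^i\|\le Ls\zeta$ and $\|Y^i\|_\infty\le Ls\zeta_\infty$.
Define $E_i\ge0$ by $E_i^2=\bar b^2+(\cH Y^i,Y^i)$, so that $E_0=\bar b$ and $\|Z^i\|\le CE_i$.
Since $(Z^i,\chi w^i)\ge0$,
\[
 E_{i+1}^2=E_i^2+2\sigma_i(b^i-Z^i,\chi w^i)+\sigma_i^2(\cH\chi w^i,\chi w^i)
 \le E_i^2+C\sigma_i\bar bE_i+C\sigma_i^2E_i^2 .
\]
Thus $E_{i+1}\le(1+C\sigma_i^2)E_i+C\sigma_i\bar b$, which gives $E_i\le Cs\bar b$.
With \eqref{eq:w2} and \eqref{eq:winf},
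\[
 \zeta\le Cs\epsilon^{-1/2}\bar a+C\epsilon s^2\zeta,\qquad
 \zeta_\infty\le\bar a+C(\epsilon+\theta)s\zeta_\infty+C\theta^{-n/4}s\zeta .
\]
Choose $\epsilon=c/s^2$ and $\theta=c/s$ with $c$ small.
Then $\zeta\le Cs^2\bar a$ and $\zeta_\infty\le Cs^{3+n/4}\bar a$.
\end{proof}

By Brouwer's theorem, $\cB$ has a fixed point $M^*\in\cD$.
For $\mu\in\cD$, \eqref{eq:mean} gives
$\mu-M^*=\mu-\cB(\mu)-\bar\cH(G(\mu)-G(M^*))$.
Part (i) therefore yields
\begin{equation}\label{eq:stab}
 \|\mu-M^*\|_\infty\le C\|\cB(\mu)-\mu\|_\infty\qquad(\mu\in\cD).
\end{equation}
Every fixed point of $\cB$ lies in $\cD$, so $M^*$ is unique.

\subsection{Convergence for the fictitious play iteration}

Write $\mu^k=\bar M^{(k)}$ and $r^k=\cB(\mu^k)-\mu^k$.
Set $\epsilon_0=\min\{1/K,1/\beta\}$ and $\delta_*=\epsilon_0/(2\beta L^2)$.

\begin{proposition}\label{prop:global}
If $\delta_k\le\delta_*$ for all large $k$, then $\|r^k\|_\infty\le Ce^{-s_k/(n+5)}$ for all $k$.
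\end{proposition}

\begin{proof}
The argument applies to any starting point in $\cD$.
After discarding finitely many steps, we may therefore assume that $\delta_k\le\delta_*$ for all $k$.
Fix $j_0$ and $\ell\ge1$, and let $I=\{j:|t_j-t_{j_0}|\le\ell\}$.
We compare the iteration with one in which the coupling is switched off outside $I$:
\[
 \hat G=\one_IG,\qquad \hat\mu^0=\mu^0,\qquad \hat r^k=M^{\hat G(\hat\mu^k)}-\hat\mu^k,\qquad
 \hat\mu^{k+1}=\hat\mu^k+\delta_k\hat r^k .
\]

\emph{Step 1: a Lyapunov function on the window.}
For $\mu\in\cD$ write $V=\hat G(\mu)$ and $r=M^V-\mu$, and define
\[
 W^*(\mu)=\max_{U\in\cV,\ U=\one_IU}\{W(U)-(U,\mu)\},\qquad \Phi(\mu)=W^*(\mu)+(V,\mu)-W(V).
\]
The gradient of $U\mapsto W(U)-(U,\mu)$ is a difference of two density flows, and $\tau\,\#I\le3\ell$.
Hence $0\le\Phi\le C\ell$.
The flow $U=V+\epsilon_0\one_Ir$ is admissible in the maximum, because $\|r\|_\infty\le K$.
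So \eqref{eq:W} gives
\begin{equation}\label{eq:coercive}
 \Phi(\mu)\ge(U-V,r)-\tfrac\beta2\|U-V\|^2\ge\tfrac{\epsilon_0}2\|\one_Ir\|^2 .
\end{equation}
Let $\mu'=\mu+\delta r$ with $0<\delta\le\min\{\delta_*,1\}$, and $V'=\hat G(\mu')$.
The function $W^*$ is convex, and $W^*(M^V)=W(V)-(V,M^V)$ by \eqref{eq:W}.
Therefore $W^*(\mu')+(V,\mu')-W(V)\le(1-\delta)\Phi(\mu)$.
Using \eqref{eq:W} once more,
\[
 \Phi(\mu')\le(1-\delta)\Phi(\mu)+(V'-V,\mu'-M^V)+\tfrac\beta2\|V'-V\|^2 .
\]
The middle term is nonpositive by monotonicity, since $\mu'-M^V=-\frac{1-\delta}{\delta}(\mu'-\mu)$.
The last term is at most $\frac\beta2L^2\delta^2\|\one_Ir\|^2\le\frac\delta2\Phi(\mu)$, by \eqref{eq:coercive}.
Thus $\Phi(\mu')\le(1-\delta/2)\Phi(\mu)$, and
\begin{equation}\label{eq:L2decay}
 \|\one_I\hat r^k\|\le C\ell^{1/2}e^{-s_k/4}.
\end{equation}

\emph{Step 2: the maximum norm.}
The flow $U=\hat G(\hat\mu^{k+1})-\hat G(\hat\mu^k)$ satisfies $\|U\|_\infty\le LK\delta_k$ and $\|U\|\le L\delta_k\|\one_I\hat r^k\|$.
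By \eqref{eq:mean}, $\hat r^{k+1}=(1-\delta_k)\hat r^k-\bar\cH U$.
Let $a=1/(n+4)$.
Applying \eqref{eq:H2} with $\theta=e^{-as_k}$, and then \eqref{eq:L2decay}, we get
\[
 \|\hat r^{k+1}\|_\infty\le(1-\delta_k)\|\hat r^k\|_\infty+C\delta_k\ell^{1/2}e^{-as_k}.
\]
Since $a<1$ and $e^{-a\delta_k}\ge1-a\delta_k$, induction gives $\|\hat r^k\|_\infty\le C\ell^{1/2}e^{-as_k}$ with a larger constant.

\emph{Step 3: propagation from outside the window.}
Put $d_k=|\mu^k-\hat\mu^k|_{j_0,\infty}+e^{-\gamma\ell/2}$.
The map $G$ acts on each time level separately and is bounded by $\Gamma$, so $|G(\mu^k)-\hat G(\hat\mu^k)|_{j_0,\infty}\le Cd_k$.
By \eqref{eq:mean}, $|r^k-\hat r^k|_{j_0,\infty}\le Cd_k$.
Hence $d_{k+1}\le(1+C\delta_k)d_k$, and $d_k\le e^{C_1s_k-\gamma\ell/2}$ with $C_1$ independent of $\ell$ and $j_0$.
Together with Step 2,
\[
 \|r^k_{j_0}\|_\infty\le C\ell^{1/2}e^{-s_k/(n+4)}+Ce^{C_1s_k-\gamma\ell/2}.
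\]
The left side does not depend on $\ell$.
For the given $k$, the choice $\ell=1+2(C_1+1)s_k/\gamma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Existence and uniqueness of $M^*$ were shown above.
Let $u^k=\mu^k-M^*$ and $w^k=G(\mu^k)-G(M^*)$.
By \eqref{eq:mean}, $\|M^{(k+1)}-M^*\|_\infty\le C\|u^k\|_\infty$, so it suffices to estimate $u^k$.
Case (a) follows from \eqref{eq:stab} and Proposition~\ref{prop:global}.

In case (b) we have $\delta_k\to0$, so (a) applies and $\|u^k\|_\infty\le Ce^{-cs_k}$.
From now on $\cH=\cH^{G(M^*)}$.
By \eqref{eq:H4},
\begin{equation}\label{eq:lin}
 M^{(k+1)}-M^*=-\cH w^k+\xi^k,\qquad\|\xi^k\|_\infty\le C\|u^k\|_\infty^2 .
\end{equation}
Put $\sigma_k=\delta_k/(1-\delta_k)\in[\delta_k,2\delta_k]$ and $z^k=u^k/\rho_k$.
Then \eqref{eq:fp} becomes
\begin{equation}\label{eq:z}
 z^{k+1}=z^k+\sigma_k\rho_k^{-1}(M^{(k+1)}-M^*).
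\end{equation}
So Proposition~\ref{prop:weight}(ii) applies to the monotone pairs $z^i,w^i/\rho_i$, with $a^i=u^0+\sum_{l<i}\sigma_l\xi^l/\rho_l$.
Moreover $\|\xi^l\|_\infty/\rho_l\le Ce^{-cs_l}\|z^l\|_\infty$.
The numbers $y_k=(1+s_k)^{-q}\|z^k\|_\infty$ therefore satisfy
\[
 y_k\le C\|u^0\|_\infty+C\sum_{l<k}\delta_l(1+s_l)^qe^{-cs_l}y_l .
\]
The series $\sum_l\delta_l(1+s_l)^qe^{-cs_l}$ is bounded, by comparison with an integral.
The discrete Gronwall lemma gives
\begin{equation}\label{eq:u}
 \|u^k\|_\infty\le C(1+s_k)^q\rho_k\|u^0\|_\infty ,
\end{equation}
which proves (b).
\end{proof}

\subsection{Convergence to the solution of the MFG}

Let $(v,m)$ be any classical solution, with $\psi,\tilde\psi,V$ as in \eqref{eq:ls}.
A subscript $j$ denotes grid values at time $t_j$.
To prevent truncation errors from accumulating over $[0,T]$, we regard $\psi$ as the exact discrete solution for a slightly different reaction term:
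\[
 \hat V_j=\tau^{-1}\ln(A\psi_{j+1}/\psi_j)\quad(j<N),\qquad\hat V_N=0,\qquad\text{so that}\quad\Psi^{\hat V}_j=\psi_j .
\]

\begin{proposition}\label{prop:cons}
We have $\|\hat V_j-V_j\|_\infty\le Ch^\eta$ for $j<N$.
If $h_0$ is small enough, then $\hat V\in\cV$ and $\|m_j-M^{\hat V}_j\|_\infty\le Ch^\eta$ for all $j$.
\end{proposition}

\begin{proof}
Fix $j<N$, and normalize $\psi$ and $\tilde\psi$ as in Proposition~\ref{prop:reg} on an interval containing $[t_j,t_{j+1}]$.
This changes neither $\hat V_j$ nor $m$.
Second differences of a $C^{2+\eta}$ function and central first differences of a $C^{1+\eta}$ function have error $O(h^\eta)$, and $\tau^{\eta/2}\le Ch^\eta$.
Hence \eqref{eq:ls} gives, in the maximum norm,
\[
 A\psi_{j+1}=(1+\tau V_j)\psi_j+O(\tau h^\eta),\qquad
 \tilde\psi_{j+1}=A^\top\tilde\psi_j-\tau V_j\tilde\psi_j+O(\tau h^\eta).
\]
The first relation and $\psi_j\ge c$ prove the bound on $\hat V_j-V_j$.
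We take $h_0$ so small that this bound is at most $1$.
Since $V\tilde\psi$ is bounded in $C^\eta$ and $\tau\le Ch^2$, we also have $(A^\top-\Id)(V_j\tilde\psi_j)=O(h^\eta)$.
The second relation thus becomes $\tilde\psi_{j+1}=A^\top(e^{-\tau\hat V_j}\tilde\psi_j)+O(\tau h^\eta)$.
Multiplication by $\psi_{j+1}$ gives
\[
 m_{j+1}=Q_j^\top m_j+O(\tau h^\eta),
\]
where $Q_j$ are the transition matrices for $\hat V$.

Let $d_j=m_j-M^{\hat V}_j$.
Since $\|m_j-P_hm(\cdot,t_j)\|_\infty\le Ch^2$ and both $m$ and $M^{\hat V}$ have mass one, $\|d_0\|_\infty\le Ch^2$ and $|\langle d_j,1\rangle|\le Ch^2$ for every $j$.
By the bound on column sums in \eqref{eq:Q},
\[
 \|d_l-Q_{j,l}^\top d_j\|_\infty\le Ch^\eta\qquad(0\le l-j\le J).
\]
This settles the indices $l\le J$.
For $j+J\le N$, write $Q_{j,j+J}$ as the constant matrix $ch^n$ plus a nonnegative matrix with row sums $1-c$.
We obtain
\[
 \|d_{j+J}\|_1\le(1-c)\|d_j\|_1+|\langle d_j,1\rangle|+Ch^\eta,\qquad
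 \|d_{j+J}\|_\infty\le C\|d_j\|_1+Ch^\eta .
\]
The first inequality gives $\|d_j\|_1\le Ch^\eta$ for all $j$, and the second completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Define $\mu\in\cD$ by $\mu_j=P_hm(\cdot,t_j)$.
Item 4 of Assumption~\ref{as:data} and the symmetry of the cells give $\|G(\mu)_j-V_j\|_\infty\le Ch^\eta$.
So $\|G(\mu)_j-\hat V_j\|_\infty$ is at most $Ch^\eta$ for $j<N$, and at most $C$ for $j=N$.
By \eqref{eq:mean} and \eqref{eq:H1}, $\|\cB(\mu)-M^{\hat V}\|_\infty\le C(h^\eta+\tau)$.
Proposition~\ref{prop:cons} now gives $\|\cB(\mu)-\mu\|_\infty\le Ch^\eta$, and \eqref{eq:stab} gives $\|m_j-M^*_j\|_\infty\le Ch^\eta$.
As $M^*$ does not depend on the chosen solution, letting $h\to0$ shows that $m$, and hence $v$, is unique.
The density estimate in \eqref{eq:total} follows from Theorem~\ref{thm:iter}.

Next let $U=G(\bar M^{(k)})-\hat V$.
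Then $\|U_l\|_\infty\le C(h^\eta+\varepsilon_k)$ for $l<N$, and $\|U_N\|_\infty\le C$.
Differentiating the backward sweep along $\hat V+\epsilon U$, whose transition matrices we denote by $Q^\epsilon$, gives
\[
 \lambda^{-1}v_j+\ln\Psi^{(k+1)}_j=\ln\Psi_j^{\hat V+U}-\ln\Psi_j^{\hat V}
 =-\int_0^1\tau\sum_{l=j}^NQ^\epsilon_{j,l}U_l\,d\epsilon .
\]
We have $\|Q^\epsilon_{j,l}U_l\|_\infty\le\|U_l\|_\infty$, and $\osc(Q^\epsilon_{j,l}U_l)\le Ce^{-\gamma(t_l-t_j)}\|U_l\|_\infty$ by \eqref{eq:doeblin}.
Summing over $l$ gives the other two terms of \eqref{eq:total}.
\end{proof}

\subsection{Rates for smooth couplings}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We keep the notation of the proof of Theorem~\ref{thm:iter}(b).
Let $P_h^0$ be the orthogonal projection onto grid functions of mean zero, and define
\[
 (DU)_j=\lambda^{-1}P_h^0\,g'(M^*_j)\,P_h^0U_j,\qquad\cK=\cH D,\qquad\Pi_{l,k}=\prod_{l\le i<k}(\Id-\sigma_i\cK).
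\]
Then $(DU,U)\ge0$, and $D$ is symmetric if $g'$ is.
We claim that
\begin{equation}\label{eq:prop}
 \|\cK\Pi_{l,k}U\|_{\infty,2}\le C\Lambda_k\|U\|_{\infty,2}\qquad(0\le l\le k).
\end{equation}
Put $s=1+s_k-s_l$, $\cT=\cH^{1/2}D\cH^{1/2}$ and $p(x)=\prod_{l\le i<k}(1-\sigma_ix)$.
Then $\cK\Pi_{l,k}U=\cH w$ with $w=p(D\cH)DU$, and $\cH^{1/2}w=p(\cT)\cH^{1/2}DU$.
By \eqref{eq:H3},
\begin{equation}\label{eq:energy}
 \|\cK\Pi_{l,k}U\|_{\infty,2}\le C\|p(\cT)\cH^{1/2}DU\| .
\end{equation}
Since $(\cT U,U)\ge0$, we have $\|\Id-\sigma_i\cT\|^2\le1+C\sigma_i^2$.
So the right side of \eqref{eq:energy} is at most $C\|U\|$.
If $D$ is symmetric, it is at most $Cs^{-1/2}\|U\|$, because by the spectral theorem
\[
 \|p(\cT)\cH^{1/2}D^{1/2}\|^2=\|p(\cT)\cT p(\cT)\|
 \le\max_{0\le x\le\beta L}x\exp\sum_{l\le i<k}(-2\sigma_ix+\sigma_i^2x^2)\le\frac Cs .
\]
Now fix $j_0$, let $I=\{j:|t_j-t_{j_0}|\le C_2s\}$, and split $U=\one_IU+\one_{I^c}U$.
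We have $\|\one_IU\|\le C\min\{T,s\}^{1/2}\|U\|_{\infty,2}$, so the first part contributes at most $C\Lambda_k\|U\|_{\infty,2}$ in both cases.
Since $\cK$ is bounded in $|\cdot|_{j_0,2}$,
\[
 \|(\cK\Pi_{l,k}\one_{I^c}U)_{j_0}\|_2\le Ce^{Cs-\gamma C_2s/2}\|U\|_{\infty,2}.
\]
A large constant $C_2$ gives \eqref{eq:prop}.

Each $u^k_j$ has mean zero, and $\cH$ annihilates flows that are constant in space.
Hence Assumption~\ref{as:smooth} and \eqref{eq:lin} give
\[
 M^{(k+1)}-M^*=-\cK u^k+\hat\xi^k,\qquad\|\hat\xi^k\|_{\infty,2}\le C\|u^k\|_\infty^2 .
\]
By \eqref{eq:z}, $z^k=\Pi_{0,k}u^0+\sum_{l<k}\sigma_l\Pi_{l+1,k}\hat\xi^l/\rho_l$.
By \eqref{eq:u}, $\|\hat\xi^l\|_{\infty,2}/\rho_l\le C(1+s_l)^{2q}e^{-s_l}\|u^0\|_\infty^2$.
Both the supremum of these numbers and their sum with weights $\sigma_l$ are at most $C\|u^0\|_\infty^2$.
With \eqref{eq:prop} we conclude that
\begin{equation}\label{eq:expansion}
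 \|M^{(k+1)}-M^*+\rho_k\cK\Pi_{0,k}u^0\|_{\infty,2}\le C\Lambda_k\rho_k\|u^0\|_\infty^2 .
\end{equation}
One more application of \eqref{eq:prop} proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples are one-dimensional and are treated analytically.

\begin{example}[Loss of mass in the original scheme]\label{ex:mass}
Take $g=0$, $v_T=0$, and a drift $f$ that takes both signs.
In the scheme of Ref.~\cite{IIKSY} we then have $\Psi\equiv1$, and the computed density is $\tilde A^jm_0$ for every $k\ge1$.
With $f_i=f(ih)$, the matrix $\tilde A$ is
\[
 (\tilde Au)_i=(A_0u)_i-\frac\tau h\Big[\frac{1+\sgn f_i}2(f_iu_i-f_{i-1}u_{i-1})+\frac{1-\sgn f_i}2(f_{i+1}u_{i+1}-f_iu_i)\Big].
\]
On a sufficiently fine mesh satisfying the CFL condition of that paper, $\tilde A$ is nonnegative and irreducible.
Its $i$th column sum is
\[
 1-\frac{\tau|f_i|}{2h}\big[2-\sgn f_i\,(\sgn f_{i-1}+\sgn f_{i+1})\big]\le1,
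\]
with strict inequality next to a change of sign.
So its spectral radius is less than one, and $\tilde A^jm_0\to0$ as $j\to\infty$.
The exact density tends to the positive invariant density of $\cL$.
Thus the supremum of the error over all horizons does not tend to zero with $h$, and \eqref{eq:new} fails for that scheme.
\end{example}

\begin{example}[A game without a potential]\label{ex:skew}
Take $f=0$, $v_T=0$, $m_0=1$, $\nu=B=\lambda=1$, $R=\frac12$, $\cS=\{1\}$, and
\[
 g(x,m)=\int_\Omega\sin(2\pi(x-y))\,m(y)\,dy .
\]
This coupling is linear, smoothing and skew-symmetric, so Assumptions~\ref{as:data}, \ref{as:ls} and \ref{as:smooth} hold.
Since $g(1)=0$, we have $m\equiv M^*\equiv1$.
The linearized iteration is dispersive in the time variable, and it can focus an error spread over a window of length of order $\ln k$ at a single time.
The same mechanism makes some $L^2$-stable difference schemes unstable in the maximum norm~\cite{BTW}.
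\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Example~\ref{ex:skew}, take $h\le1/3$, and extend all operators to complex flows.
The function $\mathsf e(x)=e^{2\pi\mathrm ix}$ on $\Omega_h$ satisfies
\[
 A\mathsf e=\alpha\mathsf e,\quad\alpha=1-\tau b_h,\quad b_h=\frac{4\sin^2\pi h}{h^2};\qquad
 D\mathsf e=-\mathrm i\,d_h\mathsf e,\quad d_h=\frac12\Big(\frac{\sin\pi h}{\pi h}\Big)^2 .
\]
Here $0<\alpha\le e^{-2\tau}$.
At the equilibrium, the chain is stationary with the symmetric transition matrix $A$.
Hence $\cH_{jl}\mathsf e=(\alpha^{|j-l|}-\alpha^{j+l})\mathsf e$.
On flows of the form $(a_j\mathsf e)_j$, the operator $\cK$ therefore acts by
\[
 (\cK a)_j=-\mathrm i\,d_h\tau\sum_{l=0}^N(\alpha^{|j-l|}-\alpha^{j+l})a_l .
\]

We first replace $\cK$ by the convolution $(\cK^\infty a)_j=-\mathrm i\,d_h\tau\sum_{l\in\Z}\alpha^{|j-l|}a_l$ on $\Z$.
It multiplies the sequence $(e^{\mathrm i\omega t_j})_j$ by $-\mathrm i\phi(\omega)$, where
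\[
 \phi(\omega)=\frac{d_h(1+\alpha)b_h}{b_h^2+4\alpha\tau^{-2}\sin^2(\omega\tau/2)} .
\]
As $h\to0$, this function tends to $4\pi^2/(16\pi^4+\omega^2)$ in $C^2([-1,1])$, uniformly in $\tau\le h^2/4$.
Choose $h_1\le\min\{h_0,1/3\}$ so that $\phi\ge c$ and $\phi''\le-c$ on $[-1,1]$ for $h\le h_1$.

For the standard weights $\sigma_l=1/(l+1)$.
Put $H_k=\sum_{l<k}\sigma_l$, so that $H_k\asymp\ln k\asymp1+s_k$ for $k\ge2$.
The operator $\cK^\infty\Pi^\infty_{0,k}$, formed from $\cK^\infty$, has the multiplier
\[
 \mathfrak m=-\mathrm i\phi\prod_{l<k}(1+\mathrm i\sigma_l\phi)
 =-\mathrm i\phi\,e^{\mathrm iH_k\phi}\exp\sum_{l<k}\big[\log(1+\mathrm i\sigma_l\phi)-\mathrm i\sigma_l\phi\big].
\]
On $[-1,1]$ we have $|\mathfrak m|\ge c$, and $e^{-\mathrm iH_k\phi}\mathfrak m$ is bounded in $C^1$ because $\sum\sigma_l^2<\infty$.
Fix a smooth function $\zeta\ge0$, $\zeta\not\equiv0$, supported in $[-1,1]$.
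Let $j_0=\lfloor N/2\rfloor$ and
\[
 a_j=c_1H_k^{1/2}\int\zeta(\omega)\,\overline{\mathfrak m(\omega)}\,e^{\mathrm i\omega(t_j-t_{j_0})}\,d\omega .
\]
Van der Corput's lemma~\cite[Ch.~VIII, \S1.2]{Stein} states that
$|\int e^{\mathrm i\Theta}\varphi|\le C(\min|\Theta''|)^{-1/2}(\|\varphi\|_{L^\infty}+\|\varphi'\|_{L^1})$
on an interval, for a smooth real phase $\Theta$ and with an absolute constant.
It shows that $|a_j|\le1$ for all $j$ if $c_1$ is a small constant.
On the other hand,
\[
 (\cK^\infty\Pi^\infty_{0,k}a)_{j_0}=c_1H_k^{1/2}\int\zeta|\mathfrak m|^2\,d\omega\ge cH_k^{1/2}.
\]

We return to the finite horizon.
Extend the kernel of $\cK$ by zero to $\Z\times\Z$, and let $|y|_*=\sup_je^{-|t_j-t_{j_0}|}|y_j|$.
Both $\cK$ and $\cK^\infty$ are bounded in $|\cdot|_*$ and in the maximum norm.
Their kernels differ in modulus by $d_h\tau\alpha^{j+l}$ if $j,l\in[0,N]$, and by $d_h\tau\alpha^{|j-l|}$ otherwise.
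In both cases this difference, multiplied by $e^{-|t_j-t_{j_0}|}$, is at most $C\tau e^{-T/2}e^{-|t_j-t_l|}$.
So $|(\cK-\cK^\infty)y|_*\le Ce^{-T/2}\sup_j|y_j|$.
Replacing the factors one at a time gives
\[
 |(\cK\Pi_{0,k}a-\cK^\infty\Pi^\infty_{0,k}a)_{j_0}|\le Ce^{CH_k-T/2}.
\]
Hence $|(\cK\Pi_{0,k}a)_{j_0}|\ge cH_k^{1/2}$ if $T\ge C\ln k$ with $C$ large.

Finally take $\bar M^{(0)}_j=1+\epsilon\operatorname{Re}(a_j\mathsf e)$ with $0<\epsilon\le\frac12$.
This is a density flow with values in $[\frac12,\frac32]$.
The operator $\cK$ on flows is real, and $\|\operatorname{Re}(z\mathsf e)\|_2=|z|/\sqrt2$ for $z\in\mathbb C$.
So \eqref{eq:expansion} gives
\[
 \|M^{(k+1)}_{j_0}-1\|_2\ge(c\epsilon-C\epsilon^2)\frac{H_k^{1/2}}{k+1}.
\]
A small constant $\epsilon$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

For LS-MFGs satisfying Assumption~\ref{as:data}, the mass-conserving scheme \eqref{eq:sweeps}--\eqref{eq:fp} has a maximum-norm density error bounded by the sum of a discretization term and an iteration term, with a constant independent of the horizon (Theorems~\ref{thm:iter} and \ref{thm:total}).
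For smooth couplings and the standard weights, the worst-case iteration error in $L^\infty_tL^2_x$ is of order $\sqrt{\ln k}/k$, and it is $O(1/k)$ when the derivative of the coupling is symmetric (Theorems~\ref{thm:sharp} and \ref{thm:lower}).

In the maximum norm, our results place the best exponent of $\ln k$ between $1/2$ and $3+n/4$ but do not determine it.
Degenerate noise and unbounded couplings are not covered, and we have not tracked the dependence of the constants on $\nu$.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:reg}}

We use the classical linear theory~\cite[Ch.~II, \S3; Ch.~IV, \S\S5, 9, 10]{LSU} for $\partial_tu=\Tr\{\nu\partial_{xx}u\}+b^\top\partial_xu+au$ on the torus.
If $a,b$ are bounded and $p>n+2$, the initial value problem with data in $W^{2-2/p}_p$ is uniquely solvable in $W^{2,1}_p$.
The $W^{2,1}_p$ norm of $u$ on a time interval $[t,t+1]$ is controlled by the supremum of $|u|$ on $[\max\{t-1,0\},t+1]$, together with the $W_p^{2-2/p}$ norm of the initial value if $t\le1$.
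If $a,b$ are bounded in $C^{\eta,\eta/2}$, the same holds with the spaces $C^{2+\eta,1+\eta/2}$ and $C^{2+\eta}$.
Also $W^{2,1}_p\subset C^{1+\alpha,(1+\alpha)/2}$ for $0<\alpha<1-(n+2)/p$.

First let $V$ be any measurable function with $|V|\le\Gamma$, and solve \eqref{eq:ls}.
By the comparison principle, $\psi(\cdot,t)\asymp e^{r\cL}\psi(\cdot,t+r)$ for $0\le r\le3$ and $t+r\le T$.
The kernel of $e^{\cL}$ is continuous and positive on $\Omega\times\Omega$.
Hence $\max\psi(\cdot,t)\le C\min\psi(\cdot,t)$ for $t\le T-1$.
For $t\ge T-1$ the same follows from the terminal condition.
So $\psi$ is comparable to a single number $\bar\psi$ on each time interval of length at most three.

Next, $\tilde\psi\ge0$ and $\langle\psi,\tilde\psi\rangle=1$ at all times.
For $t\ge1$ this gives
\[
 \tilde\psi(\cdot,t)\le e^\Gamma e^{\cL^*}\tilde\psi(\cdot,t-1)\le C\|\tilde\psi(\cdot,t-1)\|_1\le C/\min\psi(\cdot,t-1).
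\]
For $t\le1$ the maximum principle gives $\tilde\psi\le C/\min\psi(\cdot,0)$.
Thus $\psi\tilde\psi\le C$.
The $W^{2,1}_p$ estimate, with time reversed, now bounds $\psi/\bar\psi$ in $C^{1+\alpha,(1+\alpha)/2}$ on unit intervals, for every $\alpha<1$.
In particular the normalized initial value of $\tilde\psi$ is bounded in every $C^{1+\alpha}$, and so in every $W^{2-2/p}_p$.
The same estimate then bounds $\bar\psi\tilde\psi$, and hence $\psi\tilde\psi$, in $C^{1+\alpha,(1+\alpha)/2}$.
None of these bounds depends on $V$ or $T$.

Consider the map $\bar m\mapsto\psi\tilde\psi$, with $V=g(\bar m)/\lambda$, on the closed convex set of continuous functions on $\Omega\times[0,T]$ whose time slices lie in $\cP$.
It is continuous in the maximum norm, by item 3 of Assumption~\ref{as:data} and the maximum principle.
Its range is relatively compact by the bounds above.
Schauder's theorem gives a fixed point, and the density of every classical solution is a fixed point.

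For a fixed point, choose $\alpha$ with $1+\alpha>\eta$.
Item 4 of Assumption~\ref{as:data} bounds $V(\cdot,t)$ in $C^\eta$, and item 3 bounds $V(x,\cdot)$ in $C^{\eta/2}$ on unit intervals.
So $V$ is bounded in $C^{\eta,\eta/2}$; for $\eta>1$, the time regularity of $\partial_xV$ follows by interpolation.
Applying the H\"older estimate first to $\psi/\bar\psi$ and then to $\bar\psi\tilde\psi$ proves the stated bounds.
In particular, every fixed point gives a classical solution.\qed

\subsection*{Proof of Proposition~\ref{prop:kernel}}

\emph{Upper bounds.}
We follow Nash's method~\cite{Nash}.
Let $Z$ be a nonnegative matrix on $\Omega_h$ such that
\begin{equation}\label{eq:class}
 \text{all row and column sums are at most }1+C_0\tau,\quad Z(x,x)\ge c,\quad Z(x,x\pm he_i)\ge c\tau/h^2.\tag{A.1}
\end{equation}
We show that
\begin{equation}\label{eq:nash}
 Z^j(x,y)\le Ce^{C_0t_j}h^n\kappa(t_j)^2\qquad(j\ge0).\tag{A.2}
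\end{equation}
Dividing $Z$ by $1+C_0\tau$, we may assume $C_0=0$.
Lagrange's identity gives
\[
 (Zu)(x)^2\le\sum_yZ(x,y)u(y)^2-\frac12\sum_{y,y'}Z(x,y)Z(x,y')(u(y)-u(y'))^2 .
\]
Keep only the terms with $\{y,y'\}=\{x,x+he_i\}$ and sum over $x$.
This gives $\|Zu\|_2^2\le\|u\|_2^2-c\tau\|\nabla_hu\|_2^2$, where $\nabla_h$ is the forward difference gradient.

Index the discrete Fourier coefficients by $\xi\in\Z^n$ with $-\frac1{2h}<\xi_i\le\frac1{2h}$.
If $\|u\|_1\le1$, they are bounded by one, and Parseval's identity gives
$\|\nabla_hu\|_2^2\ge16r^2(\|u\|_2^2-(3r)^n)$ for $r\ge1$.
If moreover $\|u\|_2^2\ge2\cdot3^n$, the choice $(3r)^n=\|u\|_2^2/2$ gives $\|\nabla_hu\|_2^2\ge c\|u\|_2^{2+4/n}$.

Let $b_j=\|Z^j\iota_y\|_2^2$, and note that $\|Z^j\iota_y\|_1\le1$.
The sequence $b_j$ is nonincreasing.
As long as $b_j\ge2\cdot3^n$, we have $b_{j+1}\le b_j-c\tau b_j^{1+2/n}$, and so $b_{j+1}^{-2/n}\ge b_j^{-2/n}+c\tau$ by convexity.
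Since $b_0^{-2/n}=h^2\ge c\tau$, it follows that $b_j\le C\kappa(t_j)^2$.
The same holds for $Z^\top$.
Now \eqref{eq:nash} follows from $Z^j(x,y)=h^n\langle(Z^\top)^{i}\iota_x,Z^{j-i}\iota_y\rangle$ with $i=\lfloor j/2\rfloor$.

The matrix $A_0$ is symmetric and stochastic.
The rows of $F$ sum to zero, and its columns sum to $O(1)$ because $f$ is Lipschitz continuous.
So $A$ satisfies \eqref{eq:class}, which gives the first two claims whenever $t_j\le C$.

\emph{Lower bound.}
By the CFL condition, the eigenvalues $1-4\tau h^{-2}\sum_e\nu_e\sin^2(\pi h\,\xi\cdot e)$ of $A_0$ lie in $[0,e^{-c\tau|\xi|^2}]$.
Hence
\[
 h^{-n}A_0^J(x,y)\ge1-\sum_{\xi\in\Z^n\setminus\{0\}}e^{-ct_J|\xi|^2}\ge\frac12
\]
for $J=\lceil t_*/\tau\rceil$, where $t_*\ge1$ is a large constant.
To include the drift, define $A'(x,y)=A_0(x,y)^2/A(x,y)$ on the common support of $A$ and $A_0$, and $A'(x,y)=0$ elsewhere.
On this support,
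\[
 A'(x,y)=A_0(x,y)-\tau F(x,y)+\tau^2F(x,y)^2/A(x,y).
\]
The last term is $O(\tau)$, and $A'\ge\frac23A_0$.
So $A'$ satisfies \eqref{eq:class}, and $(A')^J(x,y)\le Ch^n$ by \eqref{eq:nash}.
The Cauchy--Schwarz inequality over paths of length $J$ from $x$ to $y$ gives
\[
 \tfrac14h^{2n}\le A_0^J(x,y)^2\le A^J(x,y)\,(A')^J(x,y)\le Ch^nA^J(x,y),
\]
which is the third claim.\qed

\end{document}
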